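\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,geometry,times}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{theo}{Theorem}
\renewcommand{\thetheo}{\Alph{theo}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The exact rate of strong approximation for the self-intersection
local time of a one-dimensional random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

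\begin{abstract}
\noindent
We determine how closely the self-intersection local time of a random walk on
the line can be coupled with that of Brownian motion, uniformly in space and
time. When the third moment of the steps vanishes, the almost sure error, after
an explicit linear correction, is $O(n^{3/4}(\log n)^{1/2}(\log\log n)^{1/4})$.
No coupling and no deterministic correction improve this order, logarithms
included. The exponent previously known was $5/4$. When the third moment does
not vanish, the smallest mean error is $n^{1+o(1)}$ instead. The results cover
the simple random walk and the partial sums attached to the integrated
empirical process.
\\
\noindent\textbf{Key words:} Self-intersection local time; Strong approximation;
Quantile coupling; Optimal rates; Integrated empirical process.
\\
\noindent\textbf{AMS Classifications:} primary: 60F17; 60J55;
secondary: 60F15; 60G50; 62G30.
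\end{abstract}

\section{Introduction}

Consider independent, identically distributed [i.i.d.] random variables [r.v.'s]
$X_1,X_2,\ldots$ with mean zero, variance $\sigma^2>0$ and finite moments of all
orders. Put $S_n:=X_1+\cdots+X_n$ and $\mu_3:=\E X_1^3$. We always assume one of
the two conditions below.
\begin{itemize}
\item[(D)] Some $S_k$ has a bounded density.
\item[(Z)] The r.v. $X_1$ is integer-valued and its support generates the group $\Z$.
\end{itemize}
With $I:=[-1/2,1/2]$, the \emph{local time} of the walk is
$\lambda(x,n):=\sum_{j=1}^n\one_I(S_j-x)$. Its \emph{self-intersection local
time} at level $x\in\R$ is
\begin{equation}\label{defL}
L(x,n):=\sum_{1\le j<k\le n}\int_\R\one_I(S_j-y)\,\one_I(S_k-y-x)\,dy
=\sum_{1\le j<k\le n}g(S_k-S_j-x),
\end{equation}
where $g(x):=(1-|x|)^+$. Under (Z), for $x\in\Z$, this is the number of pairs
$j<k$ with $S_k-S_j=x$.

Let $\mathbb W$ be a standard Wiener process with local time $\ell(x,t)$, and let
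$W:=\sigma\mathbb W$. The Brownian counterpart of (\ref{defL}) is the continuous
function $\gamma(\cdot,t)$ determined by
$$
\int_\R f(x)\,\gamma(x,t)\,dx=\iint_{0<s<s'<t}f\big(W(s')-W(s)\big)\,ds\,ds'
$$
for all bounded Borel $f$. It is of order $t^{3/2}$, and
\begin{equation}\label{gamma0}
\gamma(0,t)=\frac1{2\sigma}\int_\R\ell(x,t)^2\,dx .
\end{equation}

The strong approximations of $L$ by $\gamma$ that we know of all go through the
ordinary local time. R\'ev\'esz \cite{Rev} and Bass and Khoshnevisan \cite{BK}
approximated $\lambda$ by Brownian local time with an error $n^{1/4+o(1)}$.
Multiplying this error by the total mass $n$ of $\lambda(\cdot,n)$ gives the
exponent $5/4$ for $L(0,n)$. This was done by Hu and Khoshnevisan
\cite[Lemma~2.3]{HK} for the simple random walk, in their study of charged
polymers. It was done with explicit logarithms by Alvarez-Andrade, Bouzebda and
Lachal \cite[Theorem~6.1]{ABL} for the walk attached to the integrated empirical
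process (see also \cite{ABL2}). The latter theorem is our starting point. For
planar walks, we refer to \cite{BR}.

A smaller scale appears in the work of Chen, Li, Marcus and Rosen \cite{CLMR}.
They proved that the second difference $\gamma(1,t)-2\gamma(0,t)+\gamma(-1,t)$
has mixed normal fluctuations of order $t^{3/4}$. Martingale proofs were given in
\cite{HN} and \cite{Ros}.

Our aim is to show that this smaller scale governs the whole approximation
problem. Such a result cannot follow from a bound on $\max_{k\le n}|S_k-W(k)|$
alone, even the optimal one of Koml\'os, Major and Tusn\'ady [KMT] \cite{KMT}.
Indeed, multiplying $W$ by $1+n^{-1/2}$ moves the path by an amount of order $1$
and changes $\gamma(0,n)$ by an amount of order $n$.

We first construct a coupling whose error is of order $n^{3/4}$, up to explicit
logarithms, when $\mu_3=0$ (see Theorem~\ref{main}). The construction is a
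variant of the dyadic scheme of KMT. The quantile transformation is applied to
an average of two values of the path near the midpoint of each block, so that
rounding errors remain confined to short windows.

Second, we prove that this rate is optimal among all couplings (see
Theorem~\ref{lower}). We also prove that the order $n$ cannot be passed in mean
when $\mu_3\ne0$ (see Theorem~\ref{skew}).

Section~\ref{s2} contains the approximation theorems and Section~\ref{s3} the
lower bounds. Section~\ref{s4} returns to the integrated empirical process. The
proofs are gathered in Section~\ref{s5}.

\section{Strong approximation}\label{s2}

We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$, and we set
$$
\chi(\theta):=\E e^{\ii\theta X_1},\qquad
\widehat g(\theta):=\frac{4\sin^2(\theta/2)}{\theta^2},\qquad
r_n:=n^{3/4}(\log n)^{1/2}(\log\log n)^{1/4}.
$$
In this notation, the result of \cite{ABL} reads as follows. It will not be used
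in the proofs.

\begin{theo}\label{thA}
If $X_1$ is uniform on $I$, then $S$ and $W$ can be defined on one probability
space so that, almost surely [a.s.],
$\max_{k\le n}|L(0,k)-\gamma(0,k)|=O(\sqrt n\,r_n)$.
\end{theo}

When $\mu_3=0$, we define a bounded real function by
\begin{equation}\label{rho}
\rho(x):=\frac1{2\pi}\int_\R e^{-\ii\theta x}\,\widehat\rho(\theta)\,d\theta,
\qquad
\widehat\rho(\theta):=\frac{\widehat g(\theta)\chi(\theta)}{1-\chi(\theta)}
-\frac2{\sigma^2\theta^2}.
\end{equation}
Here $\widehat\rho(\theta)=O(1/(1+\theta^2))$. At the origin this follows from
$\mu_3=0$. Under (Z), the other zeros of $1-\chi$ are cancelled by those of
$\widehat g$. Our main result is the following.

\begin{theorem}\label{main}
Assume that $\mu_3=0$. After enlarging the probability space of the walk, one
can construct $W$ in such a way that
$$
\Delta_n:=\max_{1\le k\le n}\,\sup_{x\in\R}\big|L(x,k)-\gamma(x,k)-k\rho(x)\big|
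$$
satisfies $\|\Delta_n\|_p\le C_p\,n^{3/4}(\log n)^{1/2}$ for all $p\ge1$ and
$n\ge2$, and
\begin{equation}\label{asrate}
\Delta_n=O\big(n^{3/4}(\log n)^{1/2}(\log\log n)^{1/4}\big)\quad\text{a.s.}
\end{equation}
Moreover, $|S_n-W(n)|=O(n^\varepsilon)$ a.s. for every $\varepsilon>0$.
\end{theorem}

From now on, a tilde denotes centering: $\widetilde Y:=Y-\E Y$.

\begin{theorem}\label{general}
Whatever the value of $\mu_3$, the same construction gives, for all $p\ge1$ and
$\varepsilon>0$,
$$
\Big\|\max_{1\le k\le n}\,\sup_{x\in\R}
\big|\widetilde L(x,k)-\widetilde\gamma(x,k)\big|\Big\|_p
\le C_{p,\varepsilon}\,n^{1+\varepsilon}.
$$
\end{theorem}

For the simple symmetric random walk, $\widehat\rho(\theta)=2(\cos\theta-1)/\theta^2$,
so that $\rho(0)=-1$. Since $\sum_{x\in\Z}\lambda(x,n)^2=2L(0,n)+n$, we obtain
the following refinement of \cite[Lemma~2.3]{HK}.

\begin{corollary}
The simple symmetric random walk can be coupled with a Wiener process so that
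$$
\sum_{x\in\Z}\lambda(x,n)^2=\int_\R\ell(x,n)^2\,dx-n+O(r_n)\quad\text{a.s.}
$$
\end{corollary}

\section{The optimality problem}\label{s3}

In this section, $S$ and $W$ are defined on a common probability space in an
arbitrary way, and $f:\R\times\mathbb N\to\R$ is an arbitrary deterministic
correction. For $E\subset\R$, put
$$
D_n(E):=\sup_{x\in E}|L(x,n)-\gamma(x,n)-f(x,n)|.
$$
Let $\mathbb L:=\Z$ for the simple symmetric random walk, and
$\mathbb L:=\frac12\Z$ for every other walk.

\begin{theorem}\label{lower}
There exist $c>0$, $n_0$ and a finite set $E\subset\mathbb L$, depending only on
the law of $X_1$, such that, for every coupling and every $f$:
\begin{itemize}
\item[\rm(a)] $\limsup_{n\to\infty}D_n(\mathbb L)/r_n\ge c$ a.s.;
\item[\rm(b)] $\PP\{D_n(\mathbb L)\ge c\,n^{3/4}(\log n)^{1/2}\}\ge1/2$ for $n\ge n_0$;
\item[\rm(c)] $\E D_n(E)\ge c\,n^{3/4}$ for $n\ge n_0$.
\end{itemize}
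\end{theorem}

Thus $O$ cannot be replaced by $o$ in (\ref{asrate}), and finitely many levels
already force the exponent $3/4$. Skewness creates a larger obstruction.

\begin{theorem}\label{skew}
If $\mu_3\ne0$, there exist $c>0$ and $n_0$, depending only on the law of $X_1$,
such that $\E D_n(\R)\ge cn$ for every coupling, every $f$ and every $n\ge n_0$.
\end{theorem}

The four preceding theorems combine into the following dichotomy.

\begin{corollary}
Let $\mathcal D_n$ be the infimum of $\E\max_{k\le n}D_k(\R)$ over all couplings
and all corrections $f$. Then, as $n\to\infty$,
$$
\mathcal D_n\asymp n^{3/4}(\log n)^{1/2}\quad\text{if }\mu_3=0,
\qquad
\mathcal D_n=n^{1+o(1)}\quad\text{if }\mu_3\ne0 .
$$
\end{corollary}

\begin{remark}
Two questions are not settled here. Theorem~\ref{skew} concerns the mean error,
and it does not determine the best almost sure rate when $\mu_3\ne0$. Also,
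Theorem~\ref{lower} uses several levels, so it does not exclude a better coupling
designed for $L(0,k)-k\rho(0)$ alone.
\end{remark}

\section{Self-intersection local time of the integrated empirical process}\label{s4}

Let $\beta_n$ be the empirical process of i.i.d. r.v.'s $U_1,\ldots,U_n$,
uniform on $[0,1]$. Then
$$
\sqrt n\int_0^1\beta_n(u)\,du=\sum_{j=1}^n\Big(\frac12-U_j\Big).
$$
This walk satisfies (D), with $\sigma^2=1/12$, $\mu_3=0$ and
$\chi(\theta)=2\sin(\theta/2)/\theta$. The statistic studied in \cite{ABL} is
$L_n(t):=L(0,\lfloor nt\rfloor)$. Set
$$
\Upsilon_n(t):=L_n(t)-\sqrt3\int_\R\ell(x,\lfloor nt\rfloor)^2\,dx,
\qquad
\kappa_0:=\frac1{2\pi}\int_\R
\Big(\frac{24}{\theta^2}-\frac{\chi(\theta)^3}{1-\chi(\theta)}\Big)d\theta .
$$
The factor $\sqrt3$ comes from (\ref{gamma0}). The factor $1/2$ printed in
\cite{ABL} is the one appropriate to the local time of $W$ rather than of
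$\mathbb W$.

\begin{corollary}\label{iep}
We have $\kappa_0>0$. For the coupling of Theorem~\ref{main},
$$
\sup_{t\in[0,1]}\big|\Upsilon_n(t)+\kappa_0\lfloor nt\rfloor\big|=O(r_n)\quad\text{a.s.}
$$
Furthermore, the infimum of $\E\sup_{t\in[0,1]}|\Upsilon_n(t)|$ over all couplings
equals $\kappa_0n+O(n^{3/4}(\log n)^{1/2})$.
\end{corollary}

The last assertion gives the best mean error, with its constant, for the
uncorrected difference appearing in Theorem~\ref{thA}.

\section{Mathematical developments}\label{s5}

Constants may depend on the law of $X_1$, and we take $n\ge4$ and $p\ge2$. The
symbol $\cR_p(y)$ stands for a r.v. whose $L^p$ norm is at most
$C_{p,\varepsilon}n^\varepsilon y$ for every $\varepsilon>0$, uniformly in the
other parameters. If $Y=\cR_p(y)$ for every $p$, we write $Y=\cR(y)$ or
$Y\prec y$. We use repeatedly that the maximum of $n^{O(1)}$ r.v.'s which are
$\prec y$ is again $\prec y$.

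\subsection{Fourier representation}

For a path $y$ and for the walk, put
$$
F_t^y(\theta):=\int_0^te^{\ii\theta y(s)}ds,\qquad
\cI_t^y(\theta):=\int_0^t\overline{F_s^y(\theta)}\,e^{\ii\theta y(s)}ds,\qquad
\cI_k^S(\theta):=\sum_{1\le j<l\le k}e^{\ii\theta(S_l-S_j)} .
$$
If $y$ is a continuous semimartingale with $y(0)=0$ and bracket $\sigma^2t$,
It\^o's formula gives
\begin{equation}\label{ito}
\tfrac12\sigma^2\theta^2F_t^y=1-e^{\ii\theta y(t)}+\ii\theta\int_0^te^{\ii\theta y}\,dy .
\end{equation}
For $y=W$, integration by parts then yields
$$
\tfrac12\sigma^2\theta^2\cI_1^W=1-e^{\ii\theta W(1)}\overline{F_1^W}
+\ii\theta\int_0^1\overline{F_s^W}e^{\ii\theta W(s)}\,dW(s).
$$
The Burkholder--Davis--Gundy [BDG] inequality for continuous martingales holds
with constant $C\sqrt p$. It gives first $\|F_t^W\|_p\le C\sqrt p/|\theta|$ for
$t\le1$, and then, after scaling,
\begin{equation}\label{IW}
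\|\cI_t^W(\theta)\|_p\le\min(t^2,Cpt/\theta^2).
\end{equation}
Hence $\Xi_n:=\int_\R|\cI_n^W(\theta)|\,d\theta$ is sub-Gaussian. With the
Borel--Cantelli lemma, we obtain
\begin{equation}\label{Xi}
\|\Xi_n\|_p\le C\sqrt p\,n^{3/2},\qquad
\limsup_{n=2^j\to\infty}\frac{\Xi_n}{n^{3/2}\sqrt{\log\log n}}\le C\quad\text{a.s.}
\end{equation}
By Fourier inversion,
\begin{equation}\label{inv}
L(x,k)=\frac1{2\pi}\int_\R e^{-\ii\theta x}\,\widehat g\,\cI_k^S\,d\theta,\qquad
\gamma(x,k)=\frac1{2\pi}\int_\R e^{-\ii\theta x}\,\cI_k^W\,d\theta .
\end{equation}

\subsection{An inequality for bilinear sums}

Fix $\theta_0\in(0,1]$ such that $|\chi(\theta)|\le e^{-\sigma^2\theta^2/4}$ for
$|\theta|\le\theta_0$. We consider three kinds of walks $Z$, each with a set
$\Theta$ of frequencies:
\begin{itemize}
\item[(i)] $Z_k=S_k$ and $\Theta=\R$;
\item[(ii)] $Z_k=W(k)$ and $\Theta=\R$;
\item[(iii)] $Z_k=S_{km}/\sqrt m$ and $\Theta=[-\theta_0\sqrt m,\theta_0\sqrt m\,]$,
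where $m\ge1$.
\end{itemize}
Put $\tau=\tau(\theta):=\min(1,|\theta|)$, except in case (i) under (Z), where
$\tau:=\min(1,\mathrm{dist}(\theta,2\pi\Z))$. The null set $\{\tau=0\}$ is
ignored. Write $z_k=z_k(\theta):=e^{\ii\theta Z_k}$ and $e_k:=z_k\bar z_{k-1}$.
Uniformly in $m$ and $\theta\in\Theta$,
\begin{equation}\label{basic}
|1-\E e_1|\ge c\tau^2,\qquad \|z_k-1\|_p\le C_p\tau\sqrt k,\qquad
\sup_y\PP\{y\le Z_k\le y+1\}\le\frac C{\sqrt{k+1}} .
\end{equation}
The last bound follows from the classical estimate $O(k^{-1/2})$ for the
concentration function of $S_k$ (\cite{Pet}, Chapter~III).

Let $a_k(\theta)$ and $b_k(\theta)$ be complex random functions such that the
triples $(Z_k-Z_{k-1},a_k,b_k)$ are i.i.d. Denote their filtration by $(\cF_k)$,
and set
$$
Q_k=Q_k(a,b):=\sum_{1\le j<l\le k}\bar z_{j-1}a_j\,z_{l-1}b_l,
\qquad [a]_p:=\|a_1\|_p+|\E a_1|/\tau .
$$
We use the martingale--coboundary decomposition of Gordin \cite{Gor}. Let
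$$
u:=\frac{\E a_1}{1-\E\bar e_1},\quad v:=\frac{\E b_1}{1-\E e_1},\quad
a_k^\circ:=a_k+u(\bar e_k-1),\quad b_k^\circ:=b_k+v(e_k-1).
$$
Then $\E b_k^\circ=0$, $|v|\le C[b]_2/\tau$ and $\|b_k^\circ\|_p\le C_p[b]_p$,
and likewise for $a$. Burkholder's inequality gives
\begin{equation}\label{linear}
\Big\|\sum_{j\le k}z_{j-1}b_j\Big\|_p
=\Big\|\sum_{j\le k}z_{j-1}b_j^\circ+v(1-z_k)\Big\|_p\le C_p\sqrt k\,[b]_p .
\end{equation}
The sequences $M_k:=\sum_{j\le k}\bar z_{j-1}a_j^\circ$ and
$Q_k^\circ:=\sum_{l\le k}M_{l-1}z_{l-1}b_l^\circ$ are martingales. Telescoping
first in $l$ and then in $j$, we find
$$
Q_k=Q_k^\circ-u\sum_{l\le k}(1-z_{l-1})b_l^\circ+v\sum_{j\le k}a_je_j(1-z_k\bar z_j).
$$

Suppose that $[a]_p,[b]_p\le C_p$ for all $p$. The first sum on the right is a
martingale. The second becomes a sum of reversed martingale differences when
$a_je_j$ is centered. The part removed by this centering is
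$v\,\E(a_1e_1)\,(k-z_k\sum_{j\le k}\bar z_j)$, and $|v\,\E(a_1e_1)|\le C$ because
$|\E(a_1e_1)|\le|\E a_1|+\|a_1\|_2\|e_1-1\|_2\le C\tau$. Hence (\ref{basic}) and
(\ref{linear}) give
\begin{equation}\label{QQ}
\|\widetilde Q_k-Q_k^\circ\|_p\le C_p\sqrt k\,\min(\sqrt k,1/\tau),
\qquad \|Q_k\|_p+\|Q_k^\circ\|_p\le C_pk .
\end{equation}
In particular, for $k\le N\le n$ and any interval $J\subset\Theta$ of length at
most $1$,
\begin{equation}\label{QQint}
\int_J|\widetilde Q_k-Q_k^\circ|\,d\theta\prec\sqrt N .
\end{equation}
Define
$$
\cJ_k(\omega):=\sum_{0\le j<l<k}e^{\ii\omega(Z_l-Z_j)},\qquad
\Xi_N^Z:=\int_{|\omega|\le\theta_0}|\cJ_N(\omega)|\,d\omega .
$$
The choice $a=b=\tau$ in (\ref{QQ}) shows that
\begin{equation}\label{Jb}
\|\cJ_k(\omega)\|_p\le C_p\min\big(k^2,k/\tau(\omega)^2\big)\quad(\omega\in\Theta),
\qquad\|\Xi_N^Z\|_p\le C_pN^{3/2}.
\end{equation}

At a single frequency, $M_N$ has size $N^{1/2}$. The next lemma shows that
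integration in $\theta$ reduces this to $N^{1/4}$.

\begin{lemma}\label{lemlin}
Let $J\subset\Theta$ be an interval of length at most $1$ on which $[a]_p\le C_p$
for all $p$. For deterministic $\phi\in L^2(J)$ and $k\le N\le n$,
$$
\sup_{y\in\R}\Big|\int_Je^{\ii\theta y}\phi(\theta)M_k(\theta)\,d\theta\Big|
\prec N^{1/4}\|\phi\|_{L^2(J)} .
$$
\end{lemma}

\noindent\emph{Proof.}
Assume $\|\phi\|_{L^2(J)}=1$. A function $P(y)=\int_Je^{\ii\theta y}\pi(\theta)\,d\theta$
is reproduced by convolution with a modulation of a fixed Schwartz function.
Also $\sup|P|\le\|\pi\|_{L^2(J)}$. Therefore, by H\"older's inequality and
Plancherel's theorem, for $s\ge2$,
\begin{equation}\label{band}
\sum_{j\in\Z}\sup_{[j,j+1]}|P|^s\le C_s\int_\R|P|^s\le C_s'\|\pi\|_{L^2(J)}^s .
\end{equation}
The function in the lemma is $P(y)=\sum_{j\le k}P_j(y-Z_{j-1})$, where $P_j$
corresponds to $\pi=\phi a_j^\circ$. For an integer $r\ge1$, (\ref{band}) and
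Burkholder's inequality give
$$
\E\sup|P|^{2r}\le C_r\int_\R\E\Big(\sum_{j\le k}|P_j(y-Z_{j-1})|^2\Big)^r dy .
$$
Expand the power, and let $j_1<\cdots<j_t$, $t\le r$, be the distinct indices in
one term. By (\ref{basic}) and (\ref{band}), for $j'<j$ and $s\ge2$,
$$
\E\big(|P_j(y-Z_{j-1})|^s\mid\cF_{j'}\big)\le C_s(j-j')^{-1/2}.
$$
Thus each summation over $j_t,\ldots,j_2$ costs a factor $C\sqrt N$. The
remaining factor, integrated in $y$ and summed over $j_1$, costs $CN$. We obtain
$\|\sup|P|\|_{2r}\le C_rN^{1/4+1/(4r)}$ for every $r$. \hfill$\Box$

\medskip
Put $Q_k^J(x):=\int_Je^{-\ii\theta x}Q_k^\circ\,d\theta$, and write
$\nabla Q_k^J(x):=Q_k^J(x)-Q_{k-1}^J(x)$. Let
$$
A(\theta,\theta'):=\E\,a_1^\circ(\theta)\overline{a_1^\circ(\theta')},\qquad
B(\theta,\theta'):=\E\,b_1^\circ(\theta)\overline{b_1^\circ(\theta')} .
$$

\begin{lemma}\label{lembr}
Let $J,J'$ be intervals of length at most $\theta_0$ such that $J$, $J'$ and
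$J-J'$ lie in $\Theta$. Suppose that $[a]_p,[b]_p\le C_p$ on $J\cup J'$ for all
$p$. Then, uniformly in $x,x'\in\R$ and $k\le N\le n$, we have
$\nabla Q_k^J(x)\prec N^{1/4}$ and
$$
\sum_{l\le k}\E\big(\nabla Q_l^J(x)\overline{\nabla Q_l^{J'}(x')}\mid\cF_{l-1}\big)
=\int_J\int_{J'}e^{-\ii\theta x+\ii\theta'x'}AB\,\cJ_k(\theta-\theta')\,d\theta'd\theta
+\cR(N^{5/4}).
$$
\end{lemma}

\noindent\emph{Proof.}
The first assertion is Lemma~\ref{lemlin}, applied conditionally on
$\phi=b_k^\circ$. For the second, put $\omega=\theta-\theta'$. The left side is
the double integral of
$$
e^{-\ii\theta x+\ii\theta'x'}B\sum_{l<k}z_l(\omega)M_l(\theta)\overline{M_l(\theta')} .
$$
We have $M_l(\theta)\overline{M_l(\theta')}=\sum_{j\le l}(\bar z_{j-1}(\omega)A+d_j)$,
with the martingale differences
$$
d_j=\bar z_{j-1}(\omega)\big(a_j^\circ(\theta)\overline{a_j^\circ(\theta')}-A\big)
+M_{j-1}(\theta)z_{j-1}(\theta')\overline{a_j^\circ(\theta')}
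+\overline{M_{j-1}(\theta')}\,\bar z_{j-1}(\theta)a_j^\circ(\theta).
$$
The terms $\bar z_{j-1}(\omega)A$ produce the announced integral. What remains is
$$
\int_{J-J'}\sum_{1\le j\le l<k}\pi_j(\omega)z_l(\omega)\,d\omega,\qquad
\pi_j(\omega):=\int_{J\cap(J'+\omega)}e^{-\ii\theta x+\ii\theta'x'}B\,d_j\,d\theta,
$$
where $\theta'=\theta-\omega$. For fixed $\omega$, the $\pi_j(\omega)$ are
martingale differences. Lemma~\ref{lemlin}, applied conditionally on
$a_j^\circ$, shows that $\pi_j(\omega)\prec N^{1/4}$. Hence the terms with $j=l$
contribute $\cR(N^{5/4})$.

We split the pairs $j<l$ according to the smallest dyadic interval containing
both, as is customary for self-intersections (see \cite{LG}). An interval of
length $2s$ contributes the product of $\sum\pi_j$ over its left half and
$\sum z_l$ over its right half, the indices being restricted to $[1,k)$. By
Burkholder's inequality and (\ref{linear}), this product is
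$$
\prec N^{1/4}\sqrt s\cdot\sqrt s\,\min\big(\sqrt N,1/\tau(\omega)\big).
$$
There are $O(N/s)$ such intervals and $O(\log n)$ values of $s$. Summation,
followed by integration in $\omega$, gives $\cR(N^{5/4})$. \hfill$\Box$

\medskip
We say that $(a,b)$ has \emph{weight} $w(\theta)$ if $[a]_p\le C_pw_1$ and
$[b]_p\le C_pw_2$ for all $p$, where $w_1,w_2$ are deterministic functions with
$w_1w_2\le w$. In that case
$$
\kappa(\theta):=\|a_1^\circ\|_2\|b_1^\circ\|_2\le Cw(\theta).
$$
Write $\|w\|_*:=\sum_J\sup_Jw$, the sum being over the intervals
$J=[j\theta_0,(j+1)\theta_0]\cap\Theta$, $j\in\Z$.

\begin{proposition}\label{prop}
Let $(a,b)$ have weight $w$, and let $N\le n$. For every $p$ there is a constant
$K_p$, depending on $p$ only, such that
$$
\max_{k\le N}\sup_{|x|\le n}\Big|\int_\Theta e^{-\ii\theta x}\widetilde Q_k\,d\theta\Big|
\le K_p\|\kappa\|_*\sqrt{\Xi_N^Z\log n}+\cR_p\big(\|w\|_*N^{5/8}\big).
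$$
\end{proposition}

\noindent\emph{Proof.}
By the triangle inequality and bilinearity, it suffices to treat one interval $J$
on which $[a]_p,[b]_p\le C_p$. By (\ref{QQint}), we may replace the integral by
$Q_k^J(x)$. The function $x\mapsto|Q_k^J(x)|$ has Lipschitz constant at most
$\int_J|Q_k^\circ|\,d\theta\prec N$. We may therefore restrict $x$ to a grid of
mesh $1/n$.

Let $V$ be the real or the imaginary part of $Q^J(x)$, and put
$$
T:=\sum_{k\le N}\big\{(\nabla V_k)^2+\E((\nabla V_k)^2\mid\cF_{k-1})\big\}.
$$
The two parts of this sum differ by a martingale with increments $\prec N^{1/2}$.
Since $|AB|\le\sup_J\kappa^2$ on $J\times J$, Lemma~\ref{lembr} gives
\begin{equation}\label{T}
T\le2\,(\sup\nolimits_J\kappa^2)\,\Xi_N^Z+\cR(N^{5/4})\prec N^{3/2}.
\end{equation}
We now use the inequality of Bercu and Touati \cite{BT},
$$
\PP\Big\{\max_{k\le N}|V_k|\ge y,\ T\le t\Big\}\le2e^{-y^2/(2t)} .
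$$
It follows from $e^{s-s^2/2}\le1+s+s^2/2$ and the maximal inequality for positive
supermartingales. Apply it with $y^2=2(2p+3)\,t\log n$, for all $t=2^j\in[1,n^2]$
and all grid points. Outside an event of probability $O(n^{-2p})$, we obtain at
every grid point
$$
\max_{k\le N}|V_k|\le2\sqrt{(2p+3)(T+1)\log n}.
$$
Since $V_k\prec N$, the exceptional event contributes $\cR_p(1)$ by the
Cauchy--Schwarz inequality. We conclude by (\ref{T}). \hfill$\Box$

\subsection{Construction of the Wiener process}

Below, $m$ runs over the powers of $2$. Put $\nu:=1$ if $\mu_3=0$ and $\nu:=1/2$
otherwise, and let $\delta_m:=m^{-\nu}(\log m)^3$. We construct continuous
processes $Y_1,Y_2,Y_4,\ldots$ with the following property. The process $Y_m$ is
the linear interpolation of the points $(km,S_{km})$, plus Brownian bridges of
variance parameter $\sigma^2$ on the intervals $[km,(k+1)m]$. These bridges are
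independent of each other and of $(S_{km})_{k\ge0}$.

For $Y_1$, we take bridges independent of the walk. To pass from $Y_{m/2}$ to
$Y_m$, we perform the same operation on the increments over each block of length
$m$, with independent auxiliary r.v.'s. We describe it on $[0,m]$, writing
$Y=Y_{m/2}$.

Let $q:=m/2$ and $h:=\min((\log m)^2,q/2)$. Let $T_1$ be the trapezoidal function
which vanishes at $0$ and $m$ and equals $1$ exactly on $[q-h,q+h]$. Let
$T_2(t):=(1-|t-q|/h)^+$. Define
$$
H:=\frac{Y(q-h)+Y(q+h)-Y(m)}2,\qquad G:=Y(q)-\frac{Y(q-h)+Y(q+h)}2,
$$
and define $Y^\circ$ by
$$
Y(t)=\frac tm\,Y(m)+HT_1(t)+GT_2(t)+Y^\circ(t).
$$
If $Y$ were a Brownian motion, this would be an orthogonal decomposition in the
Cameron--Martin space. Its four components would then be independent, and $H$
and $G$ would have variances $s_m^2:=\sigma^2(q-h)/2$ and $\sigma^2h/2$.

For our process, put $\Lambda:=S_q-S_m/2$. Then
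$$
H=(1-h/q)\Lambda+\zeta,\qquad G=(h/q)\Lambda-\zeta,
$$
where $\zeta$ is centered Gaussian with variance $\sigma^2h(1-h/q)/2$. In
particular $\|G\|_p\le C_p\sqrt h$. The linear map $Y\mapsto(\zeta,Y^\circ)$
annihilates the paths which are linear on $[0,q]$ and on $[q,m]$. So
$(\zeta,Y^\circ)$ depends only on the two bridges, and it has the same law as in
the Brownian case. It follows that $(S_q,S_m)$, $\zeta$ and $Y^\circ$ are
independent.

The conditional distribution function of $H$ given $S_m$ is continuous. Let $H^*$
be the conditional quantile transform of $H$ to the law $N(0,s_m^2)$; it is
independent of $S_m$. Take a new independent r.v. $G^*$ with law
$N(0,\sigma^2h/2)$, and set
\begin{equation}\label{step}
Y_m:=Y+(H^*-H)T_1+(G^*-G)T_2\quad\text{on }[0,m].
\end{equation}
Then $H^*T_1+G^*T_2+Y^\circ$ is a Brownian bridge independent of $S_m$, as
required. Note that the increments of the \emph{pair} $(Y_{m/2},Y_m)$ over the
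successive blocks of length $m$ are i.i.d.

It is known that a vanishing third moment improves quantile couplings of smooth
laws (see \cite{MZ}). Here the Gaussian term $\zeta$ makes this gain available
for lattice laws too.

\begin{lemma}\label{quant}
For all $p$ and all $m\ge2$, we have $\|H^*-H\|_p\le C_p\sqrt m\,\delta_m$.
\end{lemma}

\noindent\emph{Proof.}
We may assume that $m$ is large. Put $t_m:=\sqrt{m\log m}$, and let $\varphi_v$ be
the $N(0,v)$ density. Under (D), let $p_k$ be the density of $S_k$. Under (Z), let
$p_k(y)$ be $\PP\{S_k=y\}$ divided by the maximal span of $X_1$, with $y$ in the
lattice coset that carries $S_k$.

We use the local Edgeworth expansion (\cite{Pet}, Chapter~VII, Theorems~13
and~15). It states that, for every $r$ and uniformly in $y$,
$$
p_k(y)=\varphi_{\sigma^2k}(y)\Big(1+\sum_{j=1}^rk^{-j/2}P_j(y/\sqrt k)\Big)
+o(k^{-(r+1)/2}).
$$
Here $P_j$ is a polynomial of degree at most $3j$, and $P_1=0$ if $\mu_3=0$.
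Taking $r$ large, we get, for each fixed $K$,
\begin{equation}\label{llt}
p_k(y)=\varphi_{\sigma^2k}(y)\,(1+O(\delta_m))
\quad\text{for }k\in\{q,m\},\ |y|\le Kt_m .
\end{equation}
Truncation of the steps at $m^{1/4}$ and Bernstein's inequality give
$\PP\{|S_m|+|H|>Kt_m\}\le C_Km^{-cK^2}$, with $c$ independent of $K$. Fix
$K_1<K_2$. By Markov's inequality, the event
$$
\mathcal G:=\{|S_m|+|H|\le K_1t_m\}\cap
\big\{\PP(|H|>K_2t_m\mid S_m)\le m^{-cK_2^2/2}\big\}
$$
has probability $1-O(m^{-cK_1^2/2})$.

Condition on $S_m=y$, with $|y|\le K_1t_m$. By (\ref{llt}), the density of
$\Lambda$, normalized as above in the lattice case, is
$$
\frac{p_q(y/2+x)\,p_q(y/2-x)}{p_m(y)}=\varphi_{\sigma^2q/2}(x)\,(1+O(\delta_m))
\quad\text{for }|x|\le4K_2t_m .
$$
The density of $H$ at $z$ is obtained by integrating
$\varphi_{\mathrm{Var}\,\zeta}(z-(1-h/q)x)$ against the law of $\Lambda$. Let
$|z|\le K_2t_m$. The values $|x|>4K_2t_m$ contribute $O(e^{-cm/\log m})$, both for
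this law and for its Gaussian approximation. In the lattice case, the product of
the two Gaussian densities is a Gaussian function of $x$ with variance of order
$h$. By Poisson summation, its Riemann sum equals its integral up to a factor
$1+O(e^{-ch})$. As $\varphi_{s_m^2}(z)\ge m^{-O(1)}$, the conditional density of
$H$ is in both cases
$$
\varphi_{s_m^2}(z)\,(1+O(\delta_m))\quad\text{for }|z|\le K_2t_m .
$$

Choose $K_2$ large in terms of $K_1$, and let $\overline\Phi$ be the standard
normal tail. On $\mathcal G$, for $0\le z\le K_1t_m$, we then have
$$
\PP(\pm H>z\mid S_m)=\overline\Phi(z/s_m)\,(1+O(\delta_m)).
$$
Since $|(\log\overline\Phi)'|\ge c$ on $[-1,\infty)$, it follows that
$|H^*-H|\le Cs_m\delta_m$ on $\mathcal G$. On the complement, we use
$\|H\|_{2p}+\|H^*\|_{2p}\le C_p\sqrt m$ and the Cauchy--Schwarz inequality, with
$K_1$ large in terms of $p$. \hfill$\Box$

\medskip
On $[0,m/4]$, the difference $Y_m-Y_{m/2}$ is linear, and its slope has $L^p$ norm
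at most $C_p\delta_m/\sqrt m$. Hence $Y_m$ converges a.s., locally uniformly. We
call the limit $W$. On $[0,m]$, the process $Y_m$ is a Brownian bridge plus
$tS_m/m$, so $W$ is a Brownian motion with variance parameter $\sigma^2$. Summing
(\ref{step}) over $m$, we get
\begin{equation}\label{path}
\sup_{t\le n}|S_{\lfloor t\rfloor}-W(t)|\prec1 .
\end{equation}
By the Borel--Cantelli lemma, this proves the last assertion of Theorem~\ref{main}.

We record a consequence of (\ref{path}). Let $Z$ be of kind (iii), with
$m\le\sqrt n$ and $N=n/m$ an integer. Since
$\sup_{t\le n}|S_{m\lfloor t/m\rfloor}-W(t)|\prec n^{1/4}$, we have
$$
m^2\cJ_N(\omega\sqrt m)-\cI_n^W(\omega)\prec n^{9/4}|\omega|+n^{3/2}.
$$
We use this for $|\omega|\le n^{-5/12}$. For larger $|\omega|$, we use the bounds
$C_pn/\omega^2$ given by (\ref{IW}) and (\ref{Jb}). This yields
\begin{equation}\label{comp}
m^{3/2}\,\Xi_N^Z\le\Xi_n+\cR(n^{17/12}).
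\end{equation}
The same argument proves (\ref{comp}), with $m=1$, for kinds (i) and (ii). For
kind (ii) it also gives
\begin{equation}\label{comp2}
\frac1{2\pi}\int_{-1}^1\cJ_k(\omega)\,d\omega=\gamma(0,k)+\cR(n^{17/12})
\quad\text{for }k\le n .
\end{equation}

\subsection{Proof of Theorems~\ref{main} and \ref{general}}

By monotonicity, it suffices to take for $n$ a power of $2$ and to consider times
$k\le n/2$. Put
$$
\Delta^*:=\max_{k\le n/2}\sup_{x\in\R}|\widetilde L(x,k)-\widetilde\gamma(x,k)| .
$$
For $|x|>n$, both $L(x,k)$ and $\gamma(x,k)$ vanish unless one of the two paths
has range larger than $n-1$. This has probability $O(n^{-r})$ for every $r$. As
$L\le n^2$ and $\gamma\le\Xi_n$, these levels contribute $\cR(1)$.

For $|x|\le n$, we use (\ref{inv}). With $\one_0$ the indicator of
$[-\theta_0,\theta_0]$, write
\begin{equation}\label{split}
\widehat g\,\cI^S-\cI^W=(\widehat g-\one_0)\cI^S-(1-\one_0)\cI^W
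+\one_0(\cI^S-\cI^{Y_1})+\sum_{m\ge2}\one_0(\cI^{Y_{m/2}}-\cI^{Y_m}).
\end{equation}
The series converges boundedly. By the \emph{contribution} of a term
$P_k(\theta)$, we mean the supremum of
$|\int e^{-\ii\theta x}\widetilde P_k\,d\theta|$ over $k\le n/2$ and $|x|\le n$.

We shall cut paths into blocks. Let $y(j)=Z_j$ for all integers $j$, and put
$y_j(s):=y(j-1+s)-Z_{j-1}$ and $b_j:=F_1^{y_j}$. For integer $k$ and $0\le s<1$,
\begin{equation}\label{chen}
\cI_{k+s}^y=Q_k(\bar b,b)+\sum_{j\le k}\cI_1^{y_j}+\cI_s^{y_{k+1}}
+\overline{F_k^y}\,z_k\,F_s^{y_{k+1}},\qquad F_k^y=\sum_{j\le k}z_{j-1}b_j .
\end{equation}

\medskip\noindent\emph{Step 1: the first three terms of (\ref{split}).}
We have $\cI_k^S=Q_k(\bar e,e)$ and $[e]_p\le2/\tau$. Also
$|\widehat g-\one_0|\le C\tau^2/(1+\theta^2)$. So the first term is a bilinear sum
of weight $1/(1+\theta^2)$.

For the second term, take $y=W$ in (\ref{chen}). Then $[b]_p\le C_p/|\theta|$,
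so the bilinear part has weight $(1-\one_0)/\theta^2$. By (\ref{IW}), the
centered sum of the $\cI_1^{y_j}$ has $L^p$ norm at most $C_p\sqrt n/\theta^2$.

For the third term, take $y=Y_1$. Both $e_1$ and $b_1$ equal $1$, plus
$\ii\theta$ times a centered r.v., plus $O(\theta^2)$ in $L^p$. Hence
$[e-b]_p\le C_p\tau$. Therefore
$$
Q_k(\bar e,e)-Q_k(\bar b,b)=Q_k(\bar e-\bar b,e)+Q_k(\bar b,e-b)
$$
consists of two sums of weight $1$ on $[-\theta_0,\theta_0]$. The centered sum of
the $\cI_1^{y_j}$ has norm at most $C_p\sqrt n$.

By Proposition~\ref{prop} and (\ref{comp}), the three terms together contribute
at most
\begin{equation}\label{target}
C_p\sqrt{\Xi_n\log n}+\cR_p(n^{17/24}).
\end{equation}

\medskip\noindent\emph{Step 2: the scales $2\le m\le n$.}
Put $N:=n/m$ and
$$
y(t):=Y_{m/2}(mt)/\sqrt m,\qquad y^*(t):=Y_m(mt)/\sqrt m .
$$
Both paths pass through the walk of kind (iii). Rescaling multiplies the integral
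over frequencies by $m^{3/2}$, turns its domain into $\Theta$, and replaces $x$
and $k$ by $x/\sqrt m$ and $k/m$.

On $[0,1]$, write $y^*=y+d_1+d_2$, where $d_1$ and $d_2$ come from $T_1$ and $T_2$
in (\ref{step}). By Lemma~\ref{quant},
$$
\eta:=\int_0^1|d_1'|+\sqrt m\int_0^1|d_2|
=\frac{2|H^*-H|}{\sqrt m}+\frac{h|G^*-G|}m
\quad\text{satisfies}\quad\|\eta\|_p\le C_p\delta_m .
$$
Let $\Gamma(\theta)$ be the supremum of $|F_t-F_s|$ over $s,t\in[0,1]$ and over
the three paths $y$, $y+d_1$ and $y^*$. The paths $y$ and $y^*$ are made of
Brownian bridges. In a suitable filtration, each is therefore a semimartingale
with bracket $\sigma^2t$, and the total variation of its drift is bounded in every
$L^p$, uniformly in $m$. The path $y+d_1$ coincides with $y^*$ outside a set of
measure $2h/m\le C/\sqrt m$. Thus (\ref{ito}) gives
$$
\|\Gamma(\theta)\|_p\le C_p/(1+|\theta|)\quad\text{for }\theta\in\Theta .
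$$

Since $d_1(0)=0$, the fundamental theorem of calculus and Fubini's theorem give
\begin{align*}
F_t^{y+d_1}-F_t^y&=\ii\theta\int_0^td_1'(s)\,e^{\ii\theta d_1(s)}(F_t^y-F_s^y)\,ds,\\
\cI_t^{y+d_1}-\cI_t^y&=\ii\theta\int_0^td_1'(s)\,e^{\ii\theta d_1(s)}\,
\overline{F_s^{y+d_1}}\,(F_t^y-F_s^y)\,ds .
\end{align*}
Adding $d_2$ changes $F_t$ by at most $|\theta|\int|d_2|$, and changes $\cI_t$ by
at most $2\Gamma|\theta|\int|d_2|$. By H\"older's inequality, for $t\le1$ and
$\theta\in\Theta$,
\begin{equation}\label{block}
\|F_t^{y^*}-F_t^y\|_p\le C_p\delta_m\tau,\qquad
\|\cI_t^{y^*}-\cI_t^y\|_p\le\frac{C_p\delta_m}{1+|\theta|}.
\end{equation}
Let $b$ and $b^*$ be the block variables of $y$ and $y^*$. Both paths are
centered, so
$$
|\E(b_1^*-b_1)|\le\theta^2\,\E\int_0^1|y^*-y|\,(|y|+|y^*|)\le C\delta_m\theta^2 .
$$
Consequently,
$$
[b^*-b]_p\le C_p\delta_m\tau,\qquad [b]_p+[b^*]_p\le\frac{C_p}{\tau(1+|\theta|)} .
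$$

Now subtract the identities (\ref{chen}) for $y^*$ and $y$. The difference of the
bilinear parts consists of two sums of weight $w=\delta_m/(1+|\theta|)$, and
$\|w\|_*\le C\delta_m\log m$. By (\ref{block}), (\ref{linear}) and the
independence of the blocks, the other differences have, after centering, $L^p$
norm at most $C_p\sqrt N\,w$. By Proposition~\ref{prop}, the scale $m$ contributes
at most
\begin{equation}\label{scale}
m^{3/2}\delta_m\log m\,\Big(C_p\sqrt{\Xi_N^Z\log n}+\cR_p(N^{5/8})\Big).
\end{equation}
By (\ref{Jb}), this is $\cR_p(n^{3/4}m^{3/4-\nu})$, and hence $\cR_p(n)$ in all
cases.

Suppose that $\nu=1$. The scales $m>\sqrt n$ then contribute $\cR_p(n^{5/8})$. For
$m\le\sqrt n$, (\ref{comp}) bounds (\ref{scale}) by
$$
C_p\,m^{-1/4}(\log m)^4\sqrt{\Xi_n\log n}+\cR_p(n^{17/24}).
$$
The sum over $m$ is again of the form (\ref{target}).

\medskip\noindent\emph{Step 3: the scales $m\ge2n$.}
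Rescale time by $n$ and space by $\sqrt n$. On $[0,1/2]$ we now have $d_2=0$,
while $\int|d_1'|$ has $L^p$ norm at most $C_p\delta_m$. The bound on $\Gamma$
still holds on this interval, and so does the second estimate of (\ref{block}).
The scale $m$ therefore contributes at most $C_pn^{3/2}\delta_m\log n$ in $L^p$.
The sum over $m\ge2n$ is $\cR(n^{3/2-\nu})$.

\medskip\noindent\emph{Step 4: conclusion.}
In all cases $\Delta^*\prec n$, which is Theorem~\ref{general}. If $\mu_3=0$, then
$\Delta^*$ is bounded by (\ref{target}). Since $17/24<3/4$, (\ref{Xi}) and the
Borel--Cantelli lemma along the powers of $2$ give both bounds of
Theorem~\ref{main} for $\Delta^*$. It remains to prove that
\begin{equation}\label{means}
\sup_{x\in\R}|\E L(x,k)-\E\gamma(x,k)-k\rho(x)|\le C\sqrt k .
\end{equation}
Put $\varsigma:=\sigma^2\theta^2/2$. The Fourier transform of the difference in
(\ref{means}) is
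$$
\widehat g\sum_{j=1}^{k-1}(k-j)\chi^j-\int_0^k(k-t)e^{-\varsigma t}dt-k\widehat\rho
=\frac{1-e^{-k\varsigma}}{\varsigma^2}-\widehat g\,\chi\,\frac{1-\chi^k}{(1-\chi)^2}.
$$
For $|\theta|\le\theta_0$, we have $1-\chi=\varsigma(1+O(\theta^2))$ and
$|\chi^j-e^{-j\varsigma}|\le Cj\theta^4e^{-cj\theta^2}\le C\theta^2$. Hence the left
side is $O(k)$ for $|\theta|\le\theta_0/\sqrt k$, and the right side is
$O(\theta^{-2})$ for $|\theta|\le\theta_0$. For $|\theta|>\theta_0$, the right side
is $O(\theta^{-2}\min(k,\tau^{-2}))$, with $\tau$ as in case (i). Integrating these
bounds proves (\ref{means}). \hfill$\Box$

\subsection{Proof of Theorem~\ref{lower}}

We shall find a finite difference operator in $x$ under which $\gamma$ fluctuates
much more than $L$. Let $\psi\ne0$ be an even signed measure with finite support
and total mass zero. Put
$$
\widehat\psi(\theta):=\int e^{\ii\theta x}\psi(dx),\qquad
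\Psi(\theta):=\frac{4\widehat\psi(\theta)}{\sigma^2\theta^2},\qquad
s_\psi^2:=\frac1{2\pi}\int_\R\Psi^2 .
$$
The function $\Psi$ is smooth, and $|\Psi|+|\Psi'|\le C_\psi/(1+\theta^2)$.
Convolutions are taken in the variable $x$, and remainders may depend on $\psi$.

\begin{lemma}\label{lemlow}
Let $x_0\in\{0,1/2\}$. Uniformly over deterministic functions $f_0$, with
probability $1-O(n^{-1/100})$,
$$
\max_{x\in x_0+\Z,\ |x|\le n}|\psi*\widetilde\gamma(x,n)-f_0(x)|
\ge\frac{s_\psi}{60}\sqrt{\gamma(0,n)\log n}.
$$
Moreover, $\E|\psi*\widetilde\gamma(x_0,n)-f_0(x_0)|\ge(c\,s_\psi-o(1))\,n^{3/4}$,
with $c>0$ independent of $\psi$.
\end{lemma}

\noindent\emph{Proof.}
Use the walk of kind (ii), with $b$ as in (\ref{chen}) and $a=\widehat\psi\,\bar b$.
This pair has weight $|\Psi|$. By (\ref{inv}), (\ref{chen}) and (\ref{QQint}),
$$
\psi*\widetilde\gamma(x,n)=V_n(x)+\cR(\sqrt n),\qquad
V_k(x):=\frac1{2\pi}\int_\R e^{-\ii\theta x}Q_k^\circ\,d\theta .
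$$
The martingale $V(x)$ is real. Extend it to a continuous martingale on $[0,n]$ by
conditioning on the Brownian filtration. By Lemma~\ref{lembr} and BDG, the
brackets vary by $\cR(\sqrt n)$ over each unit interval. By Burkholder's
inequality, they therefore differ from the discrete conditional brackets by
$\cR(n)$.

By (\ref{ito}), $b_1^\circ=2\ii(\sigma^2\theta)^{-1}\int_0^1e^{\ii\theta W}dW$. With
$\omega=\theta-\theta'$, this gives
$$
AB=\Psi(\theta)\Psi(\theta')\Big(\int_0^1e^{-\sigma^2\omega^2t/2}dt\Big)^2 .
$$
Apply Lemma~\ref{lembr} and sum over all pairs $J,J'$, which is possible because
$\|\,|\Psi|\,\|_*<\infty$. By (\ref{Jb}), the region $|\omega|>1$ contributes
$\cR(n)$. For $|\omega|\le1$ and $|x|\le2n^{1/4}$,
$$
e^{-\ii\theta x+\ii\theta'x'}AB=e^{-\ii\theta'(x-x')}\Psi(\theta')^2
+O\big(n^{1/4}|\omega|/(1+\theta'^2)\big).
$$
The error term contributes $\cR(n^{5/4})$, again by (\ref{Jb}). So (\ref{comp2})
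yields
$$
\langle V(x),V(x')\rangle_k=\frac{\gamma(0,k)}{2\pi}\int_\R
e^{-\ii\theta(x-x')}\Psi(\theta)^2\,d\theta+\cR(n^{17/12}).
$$
The last integral is $O(1/|x-x'|)$. Let $d:=\lfloor n^{1/8}\rfloor$,
$x_j:=x_0+jd$ for $0\le j<d$, and $V^j:=V(x_j)$. We have shown that
\begin{equation}\label{orth}
\max_j\big|\langle V^j\rangle_n-s_\psi^2\gamma(0,n)\big|
+\max_{j\ne l}\sup_{t\le n}|\langle V^j,V^l\rangle_t|\prec n^{17/12}.
\end{equation}
The second assertion of the lemma follows from (\ref{orth}), from BDG in $L^1$,
and from the inequality $\E|Y-y|\ge\frac12\E|Y|$, valid for centered $Y$.

For the first assertion, note that (\ref{gamma0}) and the Cauchy--Schwarz
inequality give
\begin{equation}\label{range}
\gamma(0,n)\ge\frac{n^2}{4\sup_{t\le n}|W(t)|}.
\end{equation}
Hence there is an event $\mathcal H$ of probability $1-O(1/n)$ on which
$n^{1.48}\le s_\psi^2\gamma(0,n)\le n^2$ and the left side of (\ref{orth}) is
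smaller than $n^{1.45}$.

Fix a power of two $t\in[n^{1.47},n^2]$, and put $\vartheta:=\sqrt{(\log d)/(6t)}$.
Choose signs $\epsilon_j$ with $\epsilon_jf_0(x_j)\le0$. Let $T$ be the first time
at which some $\langle V^j\rangle$ reaches $3t$ or some $|\langle V^j,V^l\rangle|$,
$j\ne l$, reaches $n^{1.45}$, with $T=n$ if this does not happen. The r.v.'s
$$
\mathcal E_j:=\exp\big(\vartheta\epsilon_jV_T^j-\tfrac12\vartheta^2\langle V^j\rangle_T\big)
$$
satisfy $\E\mathcal E_j=1$ and $\E\mathcal E_j^2\le\sqrt d$. For $j\ne l$, they
satisfy $\E\mathcal E_j\mathcal E_l\le\exp(\vartheta^2n^{1.45})$. Their average
thus has variance $O(n^{-0.02}\log n)$. Outside an event whose probability has
this order, some $\mathcal E_j$ is at least $1/2$.

On $\mathcal H\cap\{t\le s_\psi^2\gamma(0,n)<2t\}$, for large $n$, we have $T=n$
and $\langle V^j\rangle_n\ge t/2$. For the index $j$ just found, it follows that
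$$
|V_n^j-f_0(x_j)|\ge\epsilon_jV_n^j\ge\frac{\vartheta t}4-\frac{\log2}\vartheta
\ge\frac{\vartheta t}5\ge\frac{s_\psi}{52}\sqrt{\gamma(0,n)\log n}.
$$
We sum the exceptional probabilities over the $O(\log n)$ values of $t$. The
remainder $\cR(\sqrt n)$ is absorbed by replacing $52$ with $60$. \hfill$\Box$

\medskip
We turn to the walk. For any coupling and any $f$, there is a deterministic $f_0$
such that
\begin{equation}\label{test}
\|\psi\|_{\mathrm{TV}}\,D_n(x+\mathrm{supp}\,\psi)\ge
|\psi*\widetilde\gamma(x,n)-f_0(x)|-|\psi*\widetilde L(x,n)|\quad\text{for all }x .
\end{equation}
We shall take $E:=x_0+\mathrm{supp}\,\psi$. By Chung's law of the iterated
logarithm (see \cite{CR}), $\sup_{s\le t}|W(s)|\le C\sqrt{t/\log\log t}$ for
arbitrarily large $t$, a.s. By monotonicity and (\ref{range}), we deduce that, a.s.,
\begin{equation}\label{chung}
\gamma(0,n)\ge c\,n^{3/2}\sqrt{\log\log n}\quad\text{for infinitely many }n=2^j .
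\end{equation}

Suppose first that (Z) holds and that the walk is not simple. Take
$\widehat\psi(\theta)=\sin^2(\theta/4)$ and $x_0=1/2$. Then $\psi$ is a second
difference with step $1/2$. Since $L(\cdot,n)$ is affine between consecutive
integers, $\psi*\widetilde L(x,n)=0$ on $x_0+\Z$. Parts (b) and (c) follow from
(\ref{test}), Lemma~\ref{lemlow} and scaling. Part (a) follows from (\ref{chung}),
because the exceptional probabilities in the lemma are summable along the powers
of $2$.

In the remaining cases, take $x_0=0$ and a large integer $r$. Set
$\widehat\psi(\theta)=\sin^{2r}(\alpha\theta)$, with $\alpha=1/4$ under (D) and
$\alpha=1/2$ for the simple walk. Then $\psi$ is carried by $\mathbb L$.
Integrating near a maximum of $\widehat\psi$, we see that
\begin{equation}\label{spsi}
s_\psi\ge c\,r^{-1/4}.
\end{equation}
The function $\psi*L$ corresponds to the pair $(\widehat\psi\,\widehat g\,\bar e,e)$,
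for the walk of kind (i). Since $e_1^\circ=(e_1-\chi)/(1-\chi)$,
$$
\kappa(\theta)=\widehat\psi\,\widehat g\,\frac{1-|\chi|^2}{|1-\chi|^2}
\le C\,\frac{\sin^{2r-2}(\alpha\theta)\cos^2(\alpha\theta)}{1+\theta^2}
\le\frac C{r(1+\theta^2)}.
$$
Under (D), the factor $\cos^2(\alpha\theta)$ comes from $\widehat g$. For the
simple walk, it comes from $(1-|\chi|^2)/|1-\chi|^2=\cot^2(\theta/2)$.
Proposition~\ref{prop} now gives
\begin{equation}\label{walk1}
\sup_{|x|\le n}|\psi*\widetilde L(x,n)|\le\frac Cr\sqrt{\Xi_n^S\log n}+\cR_2(n^{5/8}).
\end{equation}
Taking expectations in (\ref{T}) and using (\ref{QQint}), we also get
\begin{equation}\label{walk2}
\|\psi*\widetilde L(0,n)\|_2\le(C/r+o(1))\,n^{3/4}.
\end{equation}
In both bounds, $C$ does not depend on $r$.

For large $r$, the constant in (\ref{spsi}) dominates $C/r$. Part (c) then follows
from (\ref{test}), Lemma~\ref{lemlow} and (\ref{walk2}). For part (b), scaling and
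(\ref{Jb}) provide a constant $K$, independent of $r$ and of the coupling, such
that
$$
\PP\big\{\gamma(0,n)\ge n^{3/2}/K,\ \Xi_n^S\le Kn^{3/2}\big\}\ge3/4 .
$$
We conclude from (\ref{test}), Lemma~\ref{lemlow} and (\ref{walk1}), with $r$ large.

For part (a), (\ref{comp}) and (\ref{Xi}) show that, a.s.,
$\Xi_n^S\le Cn^{3/2}\sqrt{\log\log n}$ for all large $n=2^j$. This statement
concerns the walk alone, so it holds under every coupling. We combine it with
(\ref{chung}), (\ref{walk1}), Lemma~\ref{lemlow} and the Borel--Cantelli lemma.
Almost surely, for infinitely many $n$,
$$
\|\psi\|_{\mathrm{TV}}\,D_n(\mathbb L)\ge\big(c\,r^{-1/4}-C/r-o(1)\big)\,r_n .
$$
It remains to fix $r$ large. \hfill$\Box$

\subsection{Proof of Theorem~\ref{skew}}

Let $\varpi$ be a smooth probability density supported in
$[\varepsilon,2\varepsilon]$, where $\varepsilon$ is small. Define the bounded
integrable functions
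$$
\phi_1(x):=\int\sin(\theta x)\,\varpi(\theta)\,d\theta,\qquad
\phi_2(x):=\int\cos(\theta x)\,\varpi(\theta)\,d\theta .
$$
Put $A_j:=n^{-2}\int\phi_j(x/\sqrt n)L(x,n)\,dx$, and define $B_j$ in the same way
from $\gamma$. These r.v.'s are bounded by $1$, and $A_j-B_j$ lies within
$Cn^{-3/2}D_n(\R)$ of a constant. (If $f(\cdot,n)$ is not Borel, first replace it
by $\E L-\E\gamma$, which at most doubles $\E D_n(\R)$.) The reflection
$W\mapsto-W$ shows that $\mathrm{Cov}(B_1,B_2)=0$. Hence
\begin{equation}\label{cov}
|\mathrm{Cov}(A_1,A_2)|\le C_\varepsilon\,n^{-3/2}\,\E D_n(\R).
\end{equation}

On the other hand,
$$
A_1=\frac1{n^2}\sum_{j<k}\int\widehat g\Big(\frac\theta{\sqrt n}\Big)
\sin\frac{\theta(S_k-S_j)}{\sqrt n}\,\varpi(\theta)\,d\theta,
$$
and $A_2$ has the same form with a cosine. For real numbers $|t_l|\le4\varepsilon$,
$$
\prod_{l=1}^n\chi\Big(\frac{t_l}{\sqrt n}\Big)
=\exp\Big(-\frac{\sigma^2}{2n}\sum_lt_l^2\Big)
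\Big(1-\frac{\ii\mu_3}{6n^{3/2}}\sum_lt_l^3\Big)+O(1/n).
$$
Let $\theta,\theta'\in[\varepsilon,2\varepsilon]$, and let $sn$ be the number of
integers in $(j,k]\cap(j',k']$. Using $2\sin x\cos y=\sin(x+y)+\sin(x-y)$, we obtain
$$
\mathrm{Cov}\Big(\sin\frac{\theta(S_k-S_j)}{\sqrt n},\,
\cos\frac{\theta'(S_{k'}-S_{j'})}{\sqrt n}\Big)
=-\frac{\mu_3\,s\,\theta\theta'^2+O(\varepsilon^5)}{2\sqrt n}+O(1/n).
$$
The main terms all have the same sign, and $s\ge1/3$ for a fixed proportion of the
quadruples $(j,k,j',k')$. Thus
$$
|\mathrm{Cov}(A_1,A_2)|\ge\big(c|\mu_3|\varepsilon^3-C\varepsilon^5\big)n^{-1/2}-C/n .
$$
We fix $\varepsilon$ small and compare this with (\ref{cov}). \hfill$\Box$

\subsection{Proof of Corollary~\ref{iep}}

Here $\widehat g=\chi^2$, so that $\kappa_0=-\rho(0)$. For $0<|\theta|<2\pi$, the
product formula for the sine gives $0<\chi\le e^{-\theta^2/24}$. Therefore
$$
\frac{\chi^3}{1-\chi}\le\frac1{e^{\theta^2/24}-1}<\frac{24}{\theta^2}.
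$$
For $|\theta|\ge2\pi$, we have $|\chi|\le2/|\theta|\le1/\pi$, and so
$|\chi|^3/(1-\chi)\le4/((\pi-1)\theta^2)$. The integrand defining $\kappa_0$ is
thus positive. Theorem~\ref{main} at $x=0$ gives the almost sure statement and the
upper bound for the infimum. Finally, for every coupling, (\ref{means}) gives
$\E|\Upsilon_n(1)|\ge|\E\Upsilon_n(1)|\ge\kappa_0n-C\sqrt n$. \hfill$\Box$

\end{document}
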